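# The Step-Size Threshold of Extrapolated Multi-Step Proximity Algorithms Lies Between 7/2 and 11/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the step sizes of a multi-step proximity algorithm for minimizing $\varphi(x)+\psi(Bx)$ can be. The algorithms considered alternate between the proximity operators of $\varphi$ and $\psi^*$, with scalar step sizes $\tau$ and $\sigma$. Each step starts from the latest iterate, while $B$ and $B^\top$ act on extrapolations of arbitrary finite length with constant coefficients. We characterize the supremum of the values of $\tau\sigma\|B\|_2^2$ for which some algorithm of this kind converges on all convex problems having a saddle point. It equals the value of an extremal problem for Wiener–Hopf factors, and we prove that this value is larger than $7/2$ and at most $11/3$. Above $11/3$, every such algorithm has a periodic orbit on a problem with a piecewise linear objective function and linear equality constraints. The convergence results previously known to us for this class require $\tau\sigma\|B\|_2^2<2$.

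## 1 Introduction

This paper concerns the minimization of a sum of two convex functions, one of which is composed with a matrix $B$. Li, Shen, Xu and Zhang [9] proposed multi-step proximity algorithms for this problem, in the expectation that earlier iterates can be used to advantage. Their two-step algorithms extrapolate both the primal and the dual variable. With scalar step sizes $\tau$ and $\sigma$, their conditions for these algorithms force $\tau\sigma\|B\|_2^2<1$. We ask how far this restriction can be relaxed when the length and the coefficients of the extrapolation may be chosen freely.

Earlier work on enlarging the step sizes treats particular methods. For the algorithm of Chambolle and Pock [2] and a variant of it, the constant $1$ was raised to $4/3$ in [6, 10]. Banert, Upadhyaya and Giselsson [1] obtained the tight bound $4/(1+2\theta)$ for an extrapolation parameter $\theta>1/2$, and Upadhyaya [12] proved convergence for $0<\theta\le 1/2$ under another bound. All of these bounds are below $2$. Methods that also average the point from which a proximity step starts, such as [3], lie outside the class studied here.

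Our main negative result is that no extrapolation with finitely many constant coefficients guarantees convergence when $\tau\sigma\|B\|_2^2>11/3$. The scalar bilinear example, which is the usual test of tightness, cannot give such a bound below $4$. In the other direction, a suitable extrapolation converges on every convex problem with a saddle point whenever $\tau\sigma\|B\|_2^2\le 7/2$. Both statements follow from an exact variational formula for the threshold. We do not evaluate that formula in closed form.

Several tools are borrowed. The multipliers and the summation inequality that we use go back to Zames and Falb [14] and Willems and Brockett [13], and were applied to optimization algorithms in [8]. For a fixed system, the duality between multipliers and periodic orbits was developed in [7, 11, 15], and orbits built from roots of unity were used for the heavy-ball method in [5]. The factorization in section 3 is the classical one for random walks [4, Chapters XII and XVIII]. Our contribution is to eliminate the extrapolation coefficients from this duality, so that all algorithms of the class are treated at once, and to estimate the resulting extremal problem from both sides.

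The paper has eight sections. Section 2 defines the algorithms and their thresholds, and section 3 introduces the multipliers. Periodic orbits are constructed in section 4 and convergent algorithms in section 5. Section 6 contains the formulas for the thresholds and the numerical bounds. Section 7 relates the results to existing algorithms, and section 8 concludes.

## 2 The Multi-Step Schemes and their Thresholds

In this section we describe the algorithms and define the two constants to be determined.

Let $\varphi$ and $\psi$ be proper lower semicontinuous convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $B$ be an $m\times n$ matrix. The problem is

$$\min\{\varphi(x)+\psi(Bx):x\in\mathbb R^n\}.\tag{1}$$

A pair $(x_\star,y_\star)$ is a *saddle point* if $-B^\top y_\star\in\partial\varphi(x_\star)$ and $Bx_\star\in\partial\psi^*(y_\star)$. In that case $x_\star$ solves (1). We call (1) a *constrained problem* if $\psi$ is the indicator function of a point, so that $\psi^*$ is linear.

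Let $b(w)=\sum_i b_iw^i$ and $d(w)=\sum_i d_iw^i$ be real polynomials with $b(1)=d(1)=1$. The *scheme* $(b,d)$ is

$$\begin{cases}x^{k+1}=\operatorname{prox}_{\tau\varphi}\big(x^k-\tau B^\top\sum_i b_iy^{k-i}\big),\\[2pt] y^{k+1}=\operatorname{prox}_{\sigma\psi^*}\big(y^k+\sigma B\sum_i d_ix^{k+1-i}\big),\end{cases}\qquad k\ge0.\tag{2}$$

The finitely many vectors with nonpositive index that occur in (2) are arbitrary starting values. This is iteration (13) of [9] with

$$M_0=\begin{bmatrix}I/\tau&-B^\top\\(1-d_0)B&I/\sigma\end{bmatrix},\quad M_1=\begin{bmatrix}I/\tau&-b_0B^\top\\ d_1B&I/\sigma\end{bmatrix},\quad M_i=\begin{bmatrix}0&-b_{i-1}B^\top\\ d_iB&0\end{bmatrix}\ \ (i\ge2).$$

**Definition 2.1** *A scheme converges at level $\gamma>0$ on a class of problems if $(x^k,y^k)$ converges to a saddle point for every problem of the class that has one, all $\tau,\sigma>0$ with $\tau\sigma\|B\|_2^2\le\gamma$, and all starting values. We denote by $\Lambda$ the supremum of the levels at which some scheme converges on all problems (1), in all dimensions. The corresponding supremum for constrained problems is $\Lambda_0$.*

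Clearly $\Lambda\le\Lambda_0$. The substitution $x=\sqrt\tau\,x'$, $y=\sqrt\sigma\,y'$ replaces the step sizes by $1$ and $B$ by $\sqrt{\tau\sigma}B$. We therefore take $\tau=\sigma=1$ in all proofs.

A series $G=\sum_jG_jw^j$ acts on sequences by $(Gx)^k:=\sum_jG_jx^{k-j}$. With this notation, (2) says that, term by term,

$$-(1-w)x-wbB^\top y\in\partial\varphi(x),\qquad -(1-w)y+dBx\in\partial\psi^*(y).\tag{3}$$

For constrained problems, elimination of $y$ will lead to the function

$$H_\gamma(w):=1-w+\gamma\,\frac{w\,b(w)d(w)}{1-w}.$$

Its real part is bounded on the unit circle, because $H_\gamma-\gamma/(1-w)$ is a polynomial and $\operatorname{Re}\frac1{1-w}=\frac12$ there.

## 3 Admissible Multipliers

We introduce in this section the functions over which the extremal problems are posed.

Let $\mathcal W$ be the Banach algebra of series $\sum_{j\in\mathbb Z}G_jw^j$ with real, absolutely summable coefficients. Let $\mathcal W_+$ be the subalgebra of power series. We write $w=e^{it}$ with $0<t<2\pi$, and set

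$$\mathcal RG:=\operatorname{Re}\big((1-w)G(w)\big),\qquad \oint g:=\lim_{\eta\downarrow0}\frac1{2\pi}\int_\eta^{2\pi-\eta}g\,dt.$$

Since $1-w=-i|1-w|e^{it/2}$, we have

$$\mathcal R(w^j)=|1-w|\sin\big((j+\tfrac12)t\big)=\tfrac12|1-w|^2D_j(t),\qquad D_j(t):=\frac{\sin((j+\frac12)t)}{\sin(t/2)},\tag{4}$$

and, for any two functions $G$ and $G'$,

$$\mathcal RG+\mathcal RG'=|1-w|\operatorname{Im}\Big(e^{-it/2}\big(wG-\overline{G'}\big)\Big).\tag{5}$$

When $G'=G$, the number whose imaginary part is taken in (5) is purely imaginary.

**Lemma 3.1** *If $G\in\mathcal W_+$, then*

$$\oint\mathcal RG=G(0),\qquad\oint\frac{\mathcal RG}{|1-w|}=\frac2\pi\int_0^1G(r^2)\,dr,\qquad\oint\frac{\mathcal RG}{|1-w|^2}=\frac{G(1)}2,$$

*and $\oint\operatorname{Re}\frac{G}{1-w}=G(0)-\frac12G(1)$.*

*Proof:* For $G=w^j$ with $j\ge0$, the first three identities follow from (4). They extend to $\mathcal W_+$ by dominated convergence. For the third we use that the integrals of the Dirichlet kernels $D_j$ over subintervals of $[0,2\pi]$ are uniformly bounded. The last identity follows from $\operatorname{Re}\frac G{1-w}=\operatorname{Re}G-\mathcal RG/|1-w|^2$. □

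**Definition 3.2** *A nonzero $A=\sum_ja_jw^j\in\mathcal W$ is a multiplier if*

$$a_j\le0\ \ (j\ne0),\qquad A(1)\ge0,\qquad \mathcal RA\ge0.$$

*It is admissible if, in addition, $A(1)>0$. The set of admissible multipliers is denoted by $\mathcal A$.*

Every multiplier has $a_0>0$. For $A\in\mathcal A$, the coefficients of $h:=1-A/a_0$ are nonnegative and their sum is less than $1$. Hence

$$-\log(1-h)=\sum_{l\ge1}h^l/l=\sum_j\lambda_jw^j$$

lies in $\mathcal W$, and all $\lambda_j$ are nonnegative. We define

$$P:=\exp\Big(-\sum_{j\ge1}\lambda_jw^j\Big),\quad N:=\exp\Big(-\sum_{j\ge1}\lambda_{-j}w^j\Big),\quad\kappa:=a_0e^{-\lambda_0},\quad F=F_A:=\frac PN.$$

Then, on the unit circle,

$$A=\kappa P(w)N(1/w)=\kappa|N|^2F.\tag{6}$$

The series $P$ and $N$ are invertible in $\mathcal W_+$, equal $1$ at the origin, and depend continuously on $A$. By (6) and Lemma 3.1, the function $\rho:=\mathcal RF$ is nonnegative and $\oint\rho=1$. In particular, $F(1)=2\oint\rho|1-w|^{-2}\ge\frac12$.

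The two functionals to be maximized are

$$\Gamma(A):=\Big(\frac4{\pi F_A(1)}\int_0^1F_A(r^2)\,dr\Big)^2,\qquad\Gamma_0(A):=\frac2{F_A(1)}.\tag{7}$$

They are continuous on $\mathcal A$, and Lemma 3.1 gives

$$\oint\frac\rho{|1-w|}=\frac{F(1)}2\sqrt{\Gamma(A)},\qquad\oint\frac\rho{|1-w|^2}=\frac1{\Gamma_0(A)}.\tag{8}$$

We next record the classical sign properties of the factors.

**Lemma 3.3** *Let $A\in\mathcal A$, and write $P=1-\sum_{i\ge1}p_iw^i$ and $N=1-\sum_{i\ge1}n_iw^i$.*

*(i) We have $p_i,n_i\ge0$, $\sum p_i<1$ and $\sum n_i<1$. If $A$ is a Laurent polynomial, then $P$ and $N$ are polynomials.*

*(ii) We have $\kappa\ge a_0/2$ and $\oint|N|^{-2}\le1/N(1)$.*

*Proof:* Since $\lambda_j\ge0$, the coefficients $\nu_i$ of $1/N$ are nonnegative. The identity $\kappa P(w)=A(w)/N(1/w)$ gives $-\kappa p_j=\sum_{i\ge0}a_{j+i}\nu_i$ for $j\ge1$. This is nonpositive, and it vanishes for large $j$ if $A$ is a Laurent polynomial. The same argument applies to $N$. As $P(1)$ and $N(1)$ are positive, Item (i) follows.

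By (6), $a_0=\kappa(1+\sum p_in_i)\le2\kappa$. The recursion $\nu_j=\sum_{i=1}^jn_i\nu_{j-i}$ with $\nu_0=1$ shows that $\nu_j\le1$. Thus $\oint|N|^{-2}=\sum\nu_j^2\le\sum\nu_j=1/N(1)$. □

The following estimate lets us replace an arbitrary multiplier by an admissible one.

**Lemma 3.4** *Let $A$ be a multiplier and $\varepsilon>0$. Then $A+\varepsilon\in\mathcal A$, and the quantities $\kappa,N,F$ belonging to $A+\varepsilon$ satisfy*

$$\frac{\varepsilon}{F(1)}\oint\frac1{\kappa|N|^2}\le2\sqrt{\varepsilon/a_0}.$$

*Proof:* Admissibility is immediate. By Lemma 3.3, the left side is at most $\varepsilon/(\kappa P(1))$. Since $F(1)\ge\frac12$, we have $\varepsilon\le\kappa P(1)N(1)\le2\kappa P(1)^2$. Hence $\kappa P(1)\ge\sqrt{\kappa\varepsilon/2}\ge\frac12\sqrt{a_0\varepsilon}$. □

We call $A\in\mathcal A$ *strict* if it is a Laurent polynomial and $\mathcal RA\ge\delta|1-w|^2$ for some $\delta>0$.

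**Lemma 3.5** *The strict multipliers are dense in $\mathcal A$.*

*Proof:* Let $A\in\mathcal A$. The function

$$re^{is}\mapsto\sum_ja_jr^{|2j+1|}\sin((2j+1)s)$$

is harmonic in the upper half of the unit disc and continuous on its closure. It vanishes on the diameter, and by (4) it is nonnegative on the arc. It is therefore nonnegative. Consequently $A_r:=\sum_ja_jr^{|2j+1|-1}w^j$ belongs to $\mathcal A$ for $0<r<1$, and $A_r\to A$ as $r\to1$.

Fix $r$ and $\varepsilon>0$. Since $|D_j|\le|2j+1|$, deleting all terms of $A_r$ with sufficiently large $|j|$ changes $\mathcal RA_r$ by at most $\frac\varepsilon2|1-w|^2$. It does not decrease $A_r(1)$. Adding the constant $2\varepsilon$ then gives a strict multiplier. □

## 4 Periodic Orbits

In this section we show that every scheme has a periodic orbit when the level exceeds the relevant supremum of (7). We fix a scheme $(b,d)$ and a level $\gamma=L^2$ with $L>0$.

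Let $p\ge3$ be odd. A *mode* is a tuple $(\omega,\beta,X,Y)$ with $\omega^p=1$, $\omega\ne1$, $\beta\in\{0,L\}$ and $X,Y\in\mathbb C$. For a mode we put

$$U:=(1-\omega)X+\beta\omega b(\omega)Y,\qquad V:=(1-\omega)Y-\beta d(\omega)X.$$

**Lemma 4.1** *Suppose that a finite family of modes satisfies*

$$\sum\operatorname{Re}\big((1-\omega^j)U\overline X\big)\le0,\qquad\sum\operatorname{Re}\big((1-\omega^j)V\overline Y\big)\le0\qquad(0<|j|<p/2),\tag{9}$$

*where the sums run over the family, and that some $X$ is nonzero. Then (2) has a periodic orbit with nonconstant $x^k$ on a problem with saddle point $(0,0)$. In this problem $B$ is diagonal with entries $\beta$, and $\varphi$ and $\psi$ are maxima of finitely many linear functions. If all $V$ vanish, $\psi$ may instead be the indicator function of $\{0\}$.*

*Proof:* Take one copy of $\mathbb C=\mathbb R^2$ for each mode, and let $B$ act on it as multiplication by $\beta$. Let $x^k,y^k,u^k,v^k$ be the vectors with components $X\omega^{-k}$, $Y\omega^{-k}$, $-U\omega^{-k}$, $-V\omega^{-k}$, respectively. Then $u$ and $v$ are the left sides in (3). Inequalities (9) say that

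$$\langle u^k,x^k-x^i\rangle\ge0,\qquad\langle v^k,y^k-y^i\rangle\ge0\qquad\text{for all }i,k.$$

Define $\varphi:=\max_i\langle u^i,\cdot\rangle$ and $\psi:=\max_i\langle y^i,\cdot\rangle$. Since $\langle u^i,x^k\rangle\le\langle u^i,x^i\rangle=\langle u^k,x^k\rangle$, we have $u^k\in\partial\varphi(x^k)$. The second inequality gives $y^k\in\partial\psi(v^k)$, that is, $v^k\in\partial\psi^*(y^k)$. If $v=0$, this inclusion also holds for $\psi^*=0$. Thus (3) is satisfied.

Finally, $u^k$ and $y^k$ have mean zero over a period. Hence $0\in\partial\varphi(0)$ and $0\in\partial\psi(0)$, so $(0,0)$ is a saddle point. □

An orbit as in Lemma 4.1 with $\|B\|_2=L$ will be called a *cycle*. It is a *constrained cycle* if $\psi$ is the indicator function of $\{0\}$. We now show that the absence of cycles produces multipliers.

**Lemma 4.2** *(i) If there is no constrained cycle, then there is a multiplier $A$ with $\operatorname{Re}(AH_\gamma)\ge0$.*

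*(ii) If there is no cycle, then there are multipliers $A_1,A_2$ with*

$$L\,\big|wbA_1-\overline{dA_2}\big|\le2\sqrt{\mathcal RA_1\cdot\mathcal RA_2}.\tag{10}$$

*Proof:* We first prove Item (i). Fix $p$ and consider the modes with $X=1$ and $Y=\beta d(\omega)/(1-\omega)$. They have $V=0$ and $U=H_{\beta^2}(\omega)$. To each of them attach the vector

$$\big(\operatorname{Re}((1-\omega^j)U)\big)_{0<|j|<p/2}.$$

Suppose that a convex combination of these vectors is nonpositive. It involves a mode with $\beta=L$, because for $\beta=0$ the entries sum to $p\operatorname{Re}(1-\omega)>0$. Multiplying each $(X,Y)$ by the square root of its weight, we obtain a constrained cycle from Lemma 4.1.

The convex hull of the vectors therefore misses the nonpositive orthant. By separation, there are $h_j\ge0$ with $\sum h_j=1$ such that $A^{(p)}:=\sum_jh_j(1-w^j)$ satisfies

$$\operatorname{Re}\big(A^{(p)}(\omega)H_s(\omega)\big)\ge0\qquad\text{for }s\in\{0,\gamma\},\ \ \omega^p=1,\ \ \omega\ne1.\tag{11}$$

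Along a subsequence $p\to\infty$, every coefficient $a^{(p)}_j$ of $A^{(p)}$ converges to a number $a_j$. We have $a_0=1$, $a_j\le0$ for $j\ne0$, and $\sum_{j\ne0}|a_j|\le1$. Let $A:=\sum a_jw^j$. For a smooth function $g=\sum g_lw^l$ on the circle, dominated convergence gives

$$\frac1p\sum_{\omega^p=1}A^{(p)}(\omega)g(\omega)=\sum_lg_l\,a^{(p)}_{[-l]}\longrightarrow\sum_lg_la_{-l}=\oint Ag,\tag{12}$$

where $[-l]$ is the residue of $-l$ modulo $p$ in $(-p/2,p/2)$. Take $g=\chi H_s$, where $\chi\ge0$ is smooth and vanishes near $w=1$. Then (11) and (12) yield $\operatorname{Re}(AH_s)\ge0$ for $s\in\{0,\gamma\}$. The case $s=0$ shows that $A$ is a multiplier.

We next prove Item (ii). Consider the compact set of modes with $\beta=L$ and $|X|^2+|Y|^2=1$. To each of them attach the vector formed by both groups of summands in (9). A nonpositive convex combination of these vectors must involve a nonzero $X$, because for $X=0$ the second group sums to $p\operatorname{Re}(1-\omega)>0$. Such a combination would give a cycle.

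Separation and the limit (12) now give $A_1,A_2\in\mathcal W$ with nonpositive coefficients for $j\ne0$, with $A_i(1)\ge0$, and with constant coefficients adding up to $1$, such that

$$\mathcal RA_1\,|X|^2+\mathcal RA_2\,|Y|^2+L\operatorname{Re}\big((wbA_1-\overline{dA_2})Y\overline X\big)\ge0\qquad\text{for all }X,Y\in\mathbb C.$$

This implies $\mathcal RA_i\ge0$ and (10). If one of $A_1,A_2$ were zero, then (10) would force the other to be zero, since $b$ and $d$ have finitely many zeros. This contradicts the normalization, so both are multipliers. □

The next theorem eliminates $b$ and $d$ from these inequalities.

**Theorem 4.3** *If $\gamma>\sup_{\mathcal A}\Gamma_0$, then every scheme has a constrained cycle. If $\gamma>\sup_{\mathcal A}\Gamma$, then every scheme has a cycle.*

*Proof:* Suppose that there is no constrained cycle, and take $A$ from Lemma 4.2. With $C:=\sup|\operatorname{Re}H_\gamma|$, we have $\operatorname{Re}((A+\varepsilon)H_\gamma)\ge-C\varepsilon$. We factor $A+\varepsilon$ as in (6), divide by $\kappa|N|^2$ and integrate. Lemma 3.1 gives

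$$1-\frac{\gamma F(1)}2=\oint\operatorname{Re}(FH_\gamma)\ge-C\varepsilon\oint\frac1{\kappa|N|^2}.$$

By Lemma 3.4, $\gamma\le\Gamma_0(A+\varepsilon)+4C\sqrt{\varepsilon/a_0}$. Letting $\varepsilon\to0$, we obtain $\gamma\le\sup_{\mathcal A}\Gamma_0$.

Suppose next that there is no cycle, and take $A_1,A_2$ satisfying (10). Since $b(1)=d(1)$, there is a constant $C$ with $L|wb-\overline d|\le C|1-w|$. Hence (10) holds for $A_1+\varepsilon$ and $A_2+\varepsilon$ after adding $C\varepsilon|1-w|$ to its right side.

Let $\kappa_i,P_i,N_i,F_i,\rho_i$ belong to $A_i+\varepsilon$, and define two elements of $\mathcal W_+$ by

$$G:=\sqrt{\frac{\kappa_1}{\kappa_2}}\,\frac{bP_1}{N_2},\qquad G':=\sqrt{\frac{\kappa_2}{\kappa_1}}\,\frac{dP_2}{N_1}.$$

By (6),

$$wb(A_1+\varepsilon)-\overline{d(A_2+\varepsilon)}=\sqrt{\kappa_1\kappa_2}\;\overline{N_1}N_2\,\big(wG-\overline{G'}\big).$$

It follows that

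$$L\big|wG-\overline{G'}\big|\le2\sqrt{\rho_1\rho_2}+\frac{C\varepsilon|1-w|}{\sqrt{\kappa_1\kappa_2}\,|N_1N_2|}.\tag{13}$$

The numbers $G(1)$ and $G'(1)$ are positive, with product $F_1(1)F_2(1)$. Lemma 3.1 and (5) therefore give

$$\sqrt{F_1(1)F_2(1)}\le\frac{G(1)+G'(1)}2\le\oint\frac{|wG-\overline{G'}|}{|1-w|}.$$

We insert (13) and apply the Cauchy–Schwarz inequality to each of the two resulting integrals. By (8) and Lemma 3.4,

$$L\le\big(\Gamma(A_1+\varepsilon)\,\Gamma(A_2+\varepsilon)\big)^{1/4}+O(\sqrt\varepsilon).$$

Letting $\varepsilon\to0$ gives $\gamma\le\sup_{\mathcal A}\Gamma$. □

## 5 Convergent Schemes

We show in this section that every level below the suprema in Theorem 4.3 is reached by some scheme. We begin with a finite-horizon form of the inequality of [13, 14].

**Lemma 5.1** *Let $A\in\mathcal A$, and let $f$ be convex with $\min f=f(0)=0$. If $u^k\in\partial f(x^k)$ for $k\ge1$ and $x^k=u^k=0$ for $k\le0$, then*

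$$\sum_{k=1}^K\big\langle(Nx)^k,(Pu)^k\big\rangle\ge0\qquad\text{for every }K.$$

*Proof:* The sum equals $\sum_{i,j}S_{ij}\langle x^i,u^j\rangle$, where $S=\mathbf N^\top\mathbf P$ and $\mathbf N,\mathbf P$ are the $K\times K$ lower triangular Toeplitz matrices of $N,P$. For $i\ne j$, the entry $S_{ij}$ is obtained from the coefficient $a_{i-j}/\kappa$ of $P(w)N(1/w)$ by omitting nonnegative products $n_lp_{l'}$. Hence $S_{ij}\le0$.

By Lemma 3.3, the vector $\mathbf P\mathbf 1$ is positive and nonincreasing. Since $\sum n_l<1$, it follows that $S\mathbf 1\ge0$. In the same way, $S^\top\mathbf 1\ge0$.

Now $\langle x^i,u^j\rangle\le f(x^i)+f^*(u^j)$, with equality for $i=j$. The sum is thus at least

$$\sum_i(S\mathbf 1)_if(x^i)+\sum_j(S^\top\mathbf 1)_jf^*(u^j),$$

which is nonnegative because $f\ge0$ and $f^*\ge0$. □

**Proposition 5.2** *Let $A$ be a strict multiplier, let $F=F_A$, and let $\gamma,\delta>0$.*

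*(i) If*

$$\mathcal RF-\sqrt\gamma\,\frac{|\mathcal R(Fb)|}{|1-w|}\ge\delta|1-w|^2,\tag{14}$$

*then the scheme $(b,b)$ converges at level $\gamma$ on all problems.*

*(ii) If $d=1$ and $\operatorname{Re}(FH_\gamma)\ge\delta$, then the scheme $(b,1)$ converges at level $\gamma$ on constrained problems.*

*Proof:* Fix a saddle point $z_\star=(x_\star,y_\star)$. Let $r$ be the largest distance of a starting value from the corresponding component of $z_\star$. Below, $C$ denotes constants that do not depend on $z_\star$, on the starting values or on $K$.

Put $(\xi^k,\eta^k):=(x^k,y^k)-z_\star$ for $k\ge1$, and $(\xi^k,\eta^k):=0$ for $k\le0$. The functions

$$f(\xi):=\varphi(x_\star+\xi)-\varphi(x_\star)+\langle B^\top y_\star,\xi\rangle,\qquad g(\eta):=\psi^*(y_\star+\eta)-\psi^*(y_\star)-\langle Bx_\star,\eta\rangle$$

have minimum $0$ at the origin. By (3), there are $u^k\in\partial f(\xi^k)$ and $v^k\in\partial g(\eta^k)$, equal to zero for $k\le0$, such that

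$$(1-w)\xi+wbB^\top\eta+u=e_1,\qquad(1-w)\eta-dB\xi+v=e_2.$$

Here $e_1,e_2$ are finitely supported sequences, of $\ell^1$ norm at most $Cr$, which account for the starting values. Set $\tilde z=(\tilde x,\tilde y):=(N\xi,N\eta)$. Applying $P=FN$ gives

$$F(1-w)\tilde x+FwbB^\top\tilde y+Pu=Pe_1,\qquad F(1-w)\tilde y-FdB\tilde x+Pv=Pe_2.\tag{15}$$

Let $\tilde z_K=(\tilde x_K,\tilde y_K)$ be the sequence $\tilde z$ with all terms after the $K$-th replaced by zero, and let $m_K:=\max_{k\le K}\|\tilde z^k\|$. We claim that

$$\|(1-w)\tilde z_K\|_{\ell^2}^2=\sum_{k\le K}\|\tilde z^k-\tilde z^{k-1}\|^2+\|\tilde z^K\|^2\le C(rm_K+r^2).\tag{16}$$

In case (i), we take the inner product of (15) with $\tilde z_K$. The terms containing $Pu$ and $Pv$ are nonnegative by Lemma 5.1, and the right side is at most $Crm_K$. In the remaining terms $\tilde z$ may be replaced by $\tilde z_K$, since only nonnegative powers of $w$ occur. Let $X(w),Y(w)$ be the generating polynomials of $\tilde x_K,\tilde y_K$. By Parseval's identity, these terms equal

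$$\oint\Big[\mathcal RF\,\big(\|X\|^2+\|Y\|^2\big)+\operatorname{Re}\big((wFb-\overline{Fb})\,X^*B^\top Y\big)\Big].$$

By (5), $|wFb-\overline{Fb}|=2|\mathcal R(Fb)|/|1-w|$. Hence (14) bounds the integral from below by $\delta\|(1-w)\tilde z_K\|_{\ell^2}^2$. This proves (16).

In case (ii), we have $g=0$ and $v=0$, so

$$(1-w)\tilde y=B\tilde x+Ne_2.\tag{17}$$

Write $Fwb=\frac12F(1)(1+w)+(1-w)G$. Since $F$ is rational without poles in the closed unit disc, so is $G$. The first equation of (15) becomes

$$\big(F(1-w)+GB^\top B\big)\tilde x+\tfrac12F(1)B^\top(1+w)\tilde y+Pu=Pe_1-GNB^\top e_2.$$

We take its inner product with $\tilde x_K$. By (17), the second term telescopes to $\frac12F(1)\|\tilde y^K\|^2$, up to an error of at most $Crm_K$. For an eigenvalue $s\in[0,\gamma]$ of $B^\top B$, the symbol of the first term has real part

$$\mathcal RF+s\operatorname{Re}G=\Big(1-\frac s\gamma\Big)\mathcal RF+\frac s\gamma\operatorname{Re}(FH_\gamma)\ge\delta'\big(|1-w|^2+s\big)$$

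for some $\delta'>0$. Here we used that $A$ is strict and that $(1+w)/(1-w)$ is purely imaginary. Lemma 5.1 and Parseval's identity now give

$$\|(1-w)\tilde x_K\|_{\ell^2}^2+\|B\tilde x_K\|_{\ell^2}^2+\|\tilde y^K\|^2\le Crm_K.$$

Together with (17), this proves (16).

In both cases, (16) implies that $m_K\le Cr$ for all $K$ and that $\tilde z^k-\tilde z^{k-1}\to0$. Since $1/N\in\mathcal W_+$, the iterates $z^k:=(x^k,y^k)$ satisfy

$$\sup_{k\ge1}\|z^k-z_\star\|\le Cr,\qquad z^k-z^{k-1}\to0.\tag{18}$$

Choose a subsequence $z^{k_j}\to\bar z$. Then $z^{k_j-i}\to\bar z$ for each fixed $i$, so $\bar z$ is a saddle point by the continuity of the proximity operators. Apply the first inequality of (18), with $z_\star=\bar z$, to the iteration restarted at $k_j$. The corresponding $r$ tends to zero, and hence $z^k\to\bar z$. □

It remains to find polynomials that satisfy these conditions.

**Theorem 5.3** *Let $A\in\mathcal A$. If $0<\gamma<\Gamma(A)$, then some scheme converges at level $\gamma$ on all problems. If $0<\gamma<\Gamma_0(A)$, then some scheme converges at level $\gamma$ on constrained problems.*

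*Proof:* By Lemma 3.5 and continuity, we may assume that $A$ is strict. Then $\rho\ge\delta|1-w|^2$ for some $\delta>0$.

It suffices to verify the conditions of Proposition 5.2 for a real power series $b$ with $b(1)=1$ whose coefficients decay faster than every power. Indeed, truncate $b$ and add the linear polynomial that restores the value and the derivative at $1$. The resulting polynomials $b^{(l)}$ converge to $b$ in $C^2$ on the circle. By Taylor's formula, $|b^{(l)}-b|\le\varepsilon_l|1-w|^2$ with $\varepsilon_l\to0$. Both conditions therefore hold for $b^{(l)}$ when $l$ is large, with a smaller $\delta$.

Suppose that $\gamma<\Gamma(A)$. By (8), there is a smooth function $\chi$ on the circle, with $0\le\chi\le1$ and $\chi(\overline w)=\chi(w)$, which vanishes near $w=1$ and satisfies

$$J:=\oint\frac{\chi\rho}{|1-w|}>\frac{\sqrt\gamma\,F(1)}2.$$

The smooth function $q:=\frac{F(1)}{2J}\chi\rho\,|1-w|$ has a cosine series $\sum_{j\ge0}q_j\cos jt$ with $\sum q_j=0$. Thus $G:=\big(\sum q_jw^j\big)/(1-w)$ has rapidly decaying coefficients, and $\mathcal RG=q$. Lemma 3.1 gives $G(1)=F(1)$. Hence $b:=G/F$ satisfies $b(1)=1$ and

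$$\sqrt\gamma\,\frac{|\mathcal R(Fb)|}{|1-w|}\le\frac{\sqrt\gamma\,F(1)}{2J}\,\rho.$$

The factor in front of $\rho$ is less than $1$, which proves (14).

Suppose that $\gamma<\Gamma_0(A)$. Let $d=1$ and define $b$ by

$$\gamma\,w\,b(w)=\frac{1-w+\gamma F(1)w}{F(w)}-(1-w)^2.\tag{19}$$

The right side vanishes at $0$ and equals $\gamma$ at $1$. So $b$ is analytic on the closed disc and $b(1)=1$. Moreover $FH_\gamma=1+\gamma F(1)w/(1-w)$, whose real part is $1-\gamma F(1)/2>0$. □

## 6 The Thresholds

In this section we identify $\Lambda$ and $\Lambda_0$ and estimate them.

**Theorem 6.1** *With $\Gamma$ and $\Gamma_0$ defined by (7),*

$$\Lambda=\sup_{A\in\mathcal A}\Gamma(A),\qquad\Lambda_0=\sup_{A\in\mathcal A}\Gamma_0(A).$$

*Proof:* Theorem 4.3 gives the inequalities $\le$, and Theorem 5.3 gives the inequalities $\ge$. □

The upper estimate compares the sign of the coefficient $a_{-1}$ with the first two moments of $\rho$.

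**Proposition 6.2** *For every $A\in\mathcal A$, we have $\Gamma_0(A)\le11/3$.*

*Proof:* Write $F=1-\alpha w+\mu w^2+\cdots$. Then $\rho=1-(1+\alpha)\cos t+(\alpha+\mu)\cos2t+\cdots$, and so

$$\oint\rho\,|1-w|^2=3+\alpha,\qquad\oint\rho\,|1-w|^4=10+5\alpha+\mu.$$

Since $\rho\ge0$ and $\oint\rho=1$, the Cauchy–Schwarz inequality and (8) give

$$\Gamma_0(A)\le3+\alpha,\qquad(3+\alpha)^2\le10+5\alpha+\mu.\tag{20}$$

We may therefore assume that $\alpha>0$. Comparing coefficients in $FN=P$, we find

$$p_1=\alpha+n_1>0,\qquad\mu=n_2-p_2-\alpha n_1.$$

By (6), $0\ge a_{-1}/\kappa=-n_1+\sum_{i\ge1}p_in_{i+1}$. Hence $n_2\le n_1/p_1$, and

$$\mu\le n_1\Big(\frac1{p_1}-\alpha\Big)=1+\alpha^2-\alpha\Big(p_1+\frac1{p_1}\Big)\le(1-\alpha)^2.$$

The second inequality of (20) now gives $9+6\alpha\le11+3\alpha$, that is, $\alpha\le2/3$. The first inequality of (20) completes the proof. □

For the lower estimate we prescribe $F$ directly.

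**Lemma 6.3** *Let $P_0,N_0$ be real polynomials without zeros in the closed unit disc, with $P_0(0)=N_0(0)=1$. Write $E:=P_0(w)N_0(1/w)=\sum c_jw^j$. Suppose that $\mathcal RE\ge0$ and that*

$$c_{j-1}-2c_j+c_{j+1}>0\qquad\text{for }j\ne0,\ \ -\deg N_0-1\le j\le\deg P_0+1.$$

*Then, for $r<1$ close to $1$, the function $A:=(1-rw)(1-r/w)E$ belongs to $\mathcal A$, and $F_A=P_0/N_0$.*

*Proof:* We have $A(1)>0$ and $\mathcal RA=|1-rw|^2\mathcal RE\ge0$. The coefficients are $a_j=(1+r^2)c_j-r(c_{j-1}+c_{j+1})$. For $r$ close to $1$ they are negative at the listed indices, and they vanish at all other $j\ne0$. Comparing Fourier coefficients of logarithms in (6) gives $P=(1-rw)P_0$ and $N=(1-rw)N_0$. □

**Proposition 6.4** *There is $A\in\mathcal A$ with $\Gamma(A)>7/2$.*

*Proof:* Let

$$P_0:=1+0.107w+0.082w^2,\qquad N_0:=1+0.7w+0.375w^2+0.014w^3+0.007w^4.$$

Neither polynomial vanishes in the closed disc. For $P_0$ this follows from the triangle inequality. For $N_0$ it follows from the Eneström–Kakeya theorem, since the coefficients are positive and strictly decreasing. The exact values of $10^6c_j$ and of their second differences are as follows.

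| $j$ | $-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|---|---|
| $10^6c_j$ | 0 | 7000 | 14749 | 377072 | 741273 | 1105650 | 164400 | 82000 | 0 |
| second difference | 7000 | 749 | 354574 | 1878 | 176 | | 858850 | 400 | 82000 |

Put $s:=2\cos t$. Then $D_1=s+1$, $D_2=s^2+s-1$, $D_3=s^3+s^2-2s-1$ and $D_{-j-1}=-D_j$. By (4),

$$\frac{2\cdot10^6\,\mathcal RE}{|1-w|^2}=364377-212672D_1+67251D_2-7000D_3=91454-131421s+60251s^2-7000s^3.$$

This is positive for $s\le0$. It is also positive for $0\le s\le2$, because it equals

$$(s-\tfrac32)^2(39251-7000s)+2082s+3139.25.$$

Lemma 6.3 thus provides $A\in\mathcal A$ with $F=P_0/N_0$, and $F(1)=1189/2096$.

To estimate the integral in (7), let

$$\Pi:=1-0.593w+0.122w^2+0.123w^3-0.131w^4+0.045w^5.$$

Then

$$10^6(P_0-N_0\Pi)=100w^2-25w^3+452w^4+3018w^5+15049w^6-15902w^7+287w^8-315w^9.$$

All partial sums of these coefficients are positive. By summation by parts, $F\ge\Pi$ on $[0,1]$. Hence

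$$\int_0^1F(r^2)\,dr\ge1-\frac{0.593}3+\frac{0.122}5+\frac{0.123}7-\frac{0.131}9+\frac{0.045}{11}>0.8338.$$

It follows that $\sqrt{\Gamma(A)}>\frac4{3.1416}\cdot\frac{2096}{1189}\cdot0.8338>1.871$, and $1.871^2>7/2$. □

We can now state the main result.

**Theorem 6.5** *We have $\frac72<\Lambda\le\Lambda_0\le\frac{11}3$. More precisely, the following statements hold.*

*(i) There is a polynomial $b$ such that the iterates of the scheme $(b,b)$ converge to a saddle point, from all starting values, whenever (1) has a saddle point and $\tau\sigma\|B\|_2^2\le7/2$.*

*(ii) Let $\gamma>11/3$, let $\tau,\sigma>0$, and let $(b,d)$ be any scheme. There are a diagonal matrix $B$ with $\tau\sigma\|B\|_2^2=\gamma$ and a maximum $\varphi$ of finitely many linear functions with the following property. The problem $\min\{\varphi(x):Bx=0\}$ has the saddle point $(0,0)$, and (2) has a periodic orbit on it with nonconstant $x^k$.*

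*Proof:* Item (i) and the inequality $\Lambda>7/2$ follow from Proposition 6.4 and Theorem 5.3. Item (ii) and the inequality $\Lambda_0\le11/3$ follow from Proposition 6.2 and Theorem 4.3. □

The orbit in Item (ii) is also an orbit for $\psi=c\|\cdot\|_1$ when $c>\max_k\|y^k\|_\infty$, since $\psi^*$ then vanishes near every $y^k$. The upper bound therefore applies to $\ell_1$-regularized problems as well.

## 7 Relations with Existing Algorithms

In this section we compare the thresholds with known conditions and write down one short scheme.

### 7.1 The Two-Step Algorithms

Algorithm (61) of [9], with scalar step sizes, is the scheme

$$b=1+(1-\theta)(1-w),\qquad d=1+\theta(1-w).$$

Let $L:=\sqrt{\tau\sigma}\|B\|_2$. The two sets of sufficient conditions in [9] imply $(|\theta|+2|1-\theta|)L<1$ and $(|1-\theta|+2|\theta|)L<1$, respectively. Each of these forces $L<1$. By Theorem 6.5, a free choice of the extrapolation enlarges the permitted product by a factor greater than $7/2$, and by no factor greater than $11/3$.

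### 7.2 The First-Order Primal-Dual Algorithm

The Chambolle–Pock algorithm with dual extrapolation is the scheme $b=1+\theta(1-w)$, $d=1$. The constant multiplier $A=1$ has $\Gamma_0(A)=2$, and (19) returns this algorithm with $\theta=1/\gamma$. For this $\theta$, the requirement $\gamma<2$ coincides with the condition $\gamma<4/(1+2\theta)$ of [1].

On the scalar problem with $\varphi=\psi^*=0$ and $\tau\sigma B^2=s>0$, the algorithm has the characteristic polynomial $z^2-(2-s-s\theta)z+1-s\theta$. For $\theta>0$, its roots lie in the open unit disc whenever $s<4/(1+2\theta)$. Since $\theta$ can be arbitrarily small, this example excludes no level below $4$ for the whole class (2).

### 7.3 A Three-Step Algorithm for Constrained Problems

Take $P_0=1$ and $N_0=1+0.56w+0.14w^2$ in Lemma 6.3. The second differences at $j=-3,-2,-1,1$ are $0.14$, $0.28$, $0.02$ and $1$. Also

$$\frac{2\,\mathcal RE}{|1-w|^2}=0.3-0.28\cos t\ge0.02.$$

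The resulting multiplier is strict and has $\Gamma_0=3.4$. Formula (19) now gives a polynomial, so no truncation is needed. By Proposition 5.2, for every $0<\gamma<3.4$ the scheme

$$d=1,\qquad b(w)=\frac{(2.56+c)+(0.56c-0.86)w+0.14c\,w^2}\gamma,\qquad c:=\frac\gamma{1.7}-1,$$

converges at level $\gamma$ on constrained problems.

## 8 Conclusions

For the extrapolated multi-step proximity algorithms (2), we have expressed the supremum of the permissible step-size products as the value of an extremal problem in which the extrapolation coefficients no longer appear. This was done both for general convex problems and for linearly constrained ones. Below the respective threshold some scheme converges on every problem with a saddle point, and above it every scheme has a periodic orbit. Both thresholds lie in $(7/2,\,11/3]$.

We have not located the thresholds more precisely or decided whether they coincide. The proofs give no bound on the dimension or the period of the orbits, and no explicit degree for the polynomial in Theorem 6.5(i). The results concern convergence only and make no claim about its speed.

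## References

[1] S. Banert, M. Upadhyaya, and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[2] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011), pp. 120–145.

[3] X. Chang, J. Yang, J. Bai, and J. Cao, *A primal-dual splitting algorithm with convex combination and larger step sizes for composite monotone inclusion problems*, arXiv:2510.00437.

[4] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed., Wiley, New York, 1971.

[5] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[6] B. He, F. Ma, S. Xu, and X. Yuan, *A generalized primal-dual algorithm with improved convergence condition for saddle point problems*, arXiv:2112.00254.

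[7] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[8] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM Journal on Optimization, 26 (2016), pp. 57–95.

[9] Q. Li, L. Shen, Y. Xu, and N. Zhang, *Multi-step proximity algorithms for solving a class of convex optimization problems*, preprint, September 2012.

[10] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139.

[11] P. Seiler and J. Carrasco, *Construction of periodic counterexamples to the discrete-time Kalman conjecture*, arXiv:2009.02468.

[12] M. Upadhyaya, *The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423.

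[13] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Transactions on Automatic Control, 13 (1968), pp. 539–549.

[14] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM Journal on Control, 6 (1968), pp. 89–108.

[15] J. Zhang, J. Carrasco, and W. Heath, *Duality bounds for discrete-time Zames–Falb multipliers*, arXiv:2008.11975.
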